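# When Does Programmatic Reinforcement Learning Reduce to Imitation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lift-and-project methods for programmatic reinforcement learning access the program class only through a synthesizer that imitates demonstrations. We determine the dynamics for which this access suffices to match the best program. We work with a finite horizon and finitely many actions, in a black-box model. The learner knows the MDP and may combine the outputs of synthesized programs. It pays for synthesizer calls and for the size of the combining rule, but not for computation. Rewards and program classes are arbitrary, and may depend on a nuisance feature that does not affect transitions.

We prove that polynomial cost is achievable if and only if the reachable state distributions have polynomial approximate dimension in total variation. The positive direction needs no convexity, realizability or policy completeness, and its cost is independent of the number of programs. Under dynamics of rank $D$ with $A$ actions and horizon $H$, accuracy $\varepsilon$ takes $O(AH^3D^8/\varepsilon^2)$ calls, whereas selecting or mixing synthesized programs can take $2^{\Omega(D)}$. The negative direction holds for every family of dynamics that violates the condition, even with an exact synthesizer and a cost allowed to grow polynomially with program length.

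## 1 Introduction

Programmatic reinforcement learning (RL) seeks policies written in a symbolic language [1, 2, 3]. Optimizing return over such a language is difficult, and fitting a program to labeled examples is often much easier. The PROPEL algorithm of Verma, Le, Yue and Chaudhuri [1] exploits this difference. It alternates between improving an unconstrained policy and asking a synthesizer to imitate that policy.

The analysis in [1] assumes that the objective and the program class are convex. Other reductions from RL to supervised learning assume policy completeness or gradient domination [4, 5, 6, 7]. Restricted languages need not satisfy any of these conditions. This leaves open the question behind the approach: *if the unconstrained problem is fully solved, is an imitation oracle enough to compete with the best program?*

We answer this question in terms of the dynamics, in a model that counts oracle calls and output size. The answer depends on the *occupancy dimension*, which is the dimension of the smallest linear space that approximates all reachable state distributions. Three ideas lead to it. First, the learner should imitate a basis for all policy gradients, since the gradient that matters is taken along the unknown best program. Second, it should use the synthesized programs as inputs to a voting circuit, which can match the best program without ever finding it. Third, whenever the occupancy dimension is large, one can hide a good program behind decoys that imitate at least as well and are useless for control.

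Our contributions are as follows.

- **A characterization.** For known dynamics, a reduction of polynomial cost exists for all rewards and program classes exactly when the occupancy dimension is polynomial (Theorem 4.1). Necessity uses tasks in which rewards and programs read a nuisance feature.
- **An algorithm.** COMPOSE matches the best program with a number of calls polynomial in the approximate dimension of the policy gradients (Theorem 4.2). It returns a circuit over synthesized programs. We do not claim polynomial running time.
- **A separation.** Learners that return one synthesized program per step, or a mixture of such policies, need exponentially many calls on dynamics where COMPOSE needs polynomially many (Proposition 4.5).

## 2 Problem Statement

*Dynamics* $P$ consist of a standard Borel state space $\mathcal S$, a set of $A\ge2$ actions, a horizon $H$, an initial law, and kernels $P_h(\cdot\mid s,a)$ for $h<H$. At each step the agent observes $x=(s,u)$. The *nuisance feature* $u$ is drawn afresh from the uniform law on $[0,1]$ and has no effect on transitions. Rewards $r_h(x,a)\ge0$ satisfy $\sum_h\sup r_h\le1$, and $J$ denotes expected total reward. An ordinary MDP is the case in which nothing reads $u$.

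**Programmatic Policy Class.** A *program* is a measurable map from observations to actions. A *task* over $P$ consists of rewards and finite nonempty classes $\Pi_1,\dots,\Pi_H$ of programs. The benchmark is
$$J^*=\max_{\pi\in\Pi_1\times\dots\times\Pi_H}J(\pi).$$
If all the classes equal $\Pi$, then $J^*$ is at least the return of the best stationary program in $\Pi$.

**Imitation Oracle.** A query consists of a step $h$ and a distribution $\omega$ of demonstrations $(x,a)$. The *agreement* of a program $p$ is $\omega(p)=\Pr_\omega[p(x)=a]$. An oracle of tolerance $\delta$ returns a member of $\Pi_h$ whose agreement is within $\delta$ of the maximum. It is *exact* if $\delta=0$. Empirical risk minimization on $O(\delta^{-2}\log(|\Pi_h|/\rho))$ demonstrations achieves tolerance $\delta$ with probability $1-\rho$.

**Learners and Cost.** A learner knows $P$, the rewards, an accuracy $\varepsilon\in(0,1/2]$, and an integer $\ell\ge1$ with $|\Pi_h|\le2^\ell$ for all $h$. Thus $\ell$ plays the role of program length. The learner may randomize and compute without limit. It accesses the classes only through the oracle, and can inspect every returned program in full.

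Its output is a *composite*. For each step, this is a list of distinct programs returned for that step, together with a *combiner*. The combiner is a possibly randomized map from the outputs of those programs to an action, encoded as a bit string in a scheme fixed in advance. As in black-box boosting [8], the composite sees the observation only through the programs.

The *cost* is the worst-case number of calls plus combiner bits. The learner is *$\varepsilon$-accurate* if, for every task and valid oracle, its composite has return at least $J^*-\varepsilon$ with probability at least $2/3$.

**Learning Challenges.** The learner can compute an optimal unconstrained policy, but that policy may visit states where every program performs badly. The best program may take a different route. Imitating on each distinguishable route in turn can take exponentially many calls.

## 3 Learning Algorithm

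A *signal* $G=(G_a)_a$ assigns to each action a finite signed measure on observations. Define
$$G(p)=\sum_aG_a(\{x:p(x)=a\}),\qquad \|G\|=\int\max_a\Big|\frac{dG_a}{d\nu}\Big|\,d\nu,$$
where $\nu$ is any dominating measure. Then $|G(p)|\le\|G\|$.

Let $\pi$ be any tuple of programs, with observation law $d_h^\pi$ and action-value function $Q^\pi_h$ at step $h$. Its *functional gradient* at step $h$ is the signal
$$\nabla_hJ(\pi)_a(dx)=\Big(Q_h^\pi(x,a)-\frac1A\sum_bQ_h^\pi(x,b)\Big)\,d_h^\pi(dx).$$
It has norm at most 1. Replacing $\pi_h$ by $p$ changes the return by exactly
$$\nabla_hJ(\pi)(p)-\nabla_hJ(\pi)(\pi_h).\tag{1}$$

The *gradient dimension* $k(\alpha)$ is the least $k\ge1$ such that, for each $h$, all gradients at step $h$ lie within $\alpha$ of a $k$-dimensional space of signals. It does not depend on the program classes. Every finite-dimensional normed space has an *Auerbach basis*: a basis of unit vectors in which each coordinate of a vector is bounded in absolute value by that vector's norm.

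> **Algorithm 1: COMPOSE**
>
> 1. Set $\alpha=\varepsilon/(4H)$, $k=k(\alpha)$, $\eta=\varepsilon/(16kH)$ and $\Theta=(\eta\mathbb Z\cap[-2,2])^k$.
> 2. For each $h$, take an Auerbach basis $G_1,\dots,G_k$ of the approximating space. Run FIT to obtain programs $\mathrm{vote}_{h,\theta}$ for $\theta\in\Theta$.
> 3. Return the tuple $(\mathrm{vote}_{1,\theta_1},\dots,\mathrm{vote}_{H,\theta_H})$ of largest return.

> **Algorithm 2: FIT at step $h$**
>
> 1. Let $\nu=\frac1k\sum_j\max_a|G_{j,a}|$, a probability measure. Let $W_j(x,a)=\frac{dG_{j,a}}{d\nu}(x)$, and set $F_j=0$ for $j\in[k]$.
> 2. For the current $F$, with ties broken in a fixed order, write
> $$R_j(p)=\mathbb E_\nu\big[(W_j-F_j)(x,p(x))\big],\qquad \mathrm{vote}_\theta(x)=\arg\max_a\sum_j\theta_jF_j(x,a).$$
> 3. For each $j$, call the oracle to obtain $\pi_j^+,\pi_j^-\in\Pi_h$ maximizing $R_j$ and $-R_j$ to within $\eta$.
> 4. While $|R_j(p)|\ge\eta$ for some $j$ and some $p\in\{\pi_j^+,\pi_j^-\}\cup\{\mathrm{vote}_\theta:\theta\in\Theta\}$:
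>    - add $\eta\,\mathrm{sgn}(R_j(p))\,\mathbf 1\{p(x)=a\}$ to $F_j(x,a)$;
>    - recompute $\pi_j^+$ and $\pi_j^-$.
> 5. Return $\{\mathrm{vote}_\theta:\theta\in\Theta\}$.

**The FIT Step.** FIT builds a surrogate for the gradient basis that neither the class nor the surrogate's own greedy policies can distinguish from the truth. This combines multiaccuracy with decision calibration, a technique we take from the literature on omniprediction [9, 10, 11, 12].

**Form of the Output.** Each $F_j$ is a signed sum of indicators of earlier programs. Hence $\mathrm{vote}_\theta$ is a weighted plurality vote among synthesized programs and earlier votes. The output is a deterministic circuit that can be written with arithmetic, conditionals and shared subexpressions.

**Practical Considerations.** The searches over $\Theta$ make no oracle calls, but they can take exponential time. Some hardness is inherent. When all programs are constant, the problem is open-loop planning, which is NP-hard [13].

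## 4 Theoretical Analysis

Section 4.1 states the characterization, and Sections 4.2 and 4.3 give its two directions. Section 4.4 explains why composition is needed. All proofs are in Appendix A.

**Preliminaries.** Let $\mathcal D_h$ be the set of laws of $s_h$ under arbitrary randomized, history-dependent policies. This set is convex. Each member is attained by a randomized Markov policy, and hence by programs that use $u$ as a seed. For signed measures on $\mathcal S$ we use the norm $\|e\|=|e|(\mathcal S)$.

The *occupancy dimension* $w_P(\varepsilon)$ is the least $w\ge1$ such that each $\mathcal D_h$ lies within $\varepsilon$ of a linear space of finite signed measures of dimension at most $w$. It is infinite if there is no such $w$.

### 4.1 A Characterization of Reducibility

**Theorem 4.1 (Reducibility to imitation).** *Let $(P_N)_{N\ge2}$ be any family of dynamics with $H,A\le N$. In the model of Section 2, the following are equivalent. In each statement, one constant $c$ must work for all $N$, $\ell$ and $\varepsilon\in(0,1/2]$.*

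1. *With an exact oracle, there is an $\varepsilon$-accurate learner for tasks over $P_N$ of cost at most $(N\ell/\varepsilon)^c$.*
2. *The occupancy dimension satisfies $w_{P_N}(\varepsilon)\le(N/\varepsilon)^c$.*
3. *With an oracle of tolerance $(\varepsilon/N)^c$, COMPOSE achieves return at least $J^*-\varepsilon$ on every task over $P_N$, at cost at most $(N/\varepsilon)^c$.*

The theorem applies to each family of dynamics separately. In this model, no other structural assumption on the dynamics can give a polynomial reduction unless it implies statement 2. Moreover, exact synthesis and polynomial dependence on program length do not enlarge the set of reducible families.

### 4.2 Matching the Best Program by Composition

**Theorem 4.2 (Guarantee for COMPOSE).** *Consider a known MDP with $k=k(\varepsilon/(4H))<\infty$, and an oracle of tolerance at most $\varepsilon/(32A^{3/2}Hk^2)$. For all program classes, COMPOSE returns a composite with return at least $J^*-\varepsilon$. It makes $O(AH^3k^4/\varepsilon^2)$ calls, and its combiners use $O(AH^3k^5\varepsilon^{-2}\log(AHk/\varepsilon))$ bits.*

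A gradient is the product of a state distribution and a centered action-value function. The occupancy dimension directly controls only the first factor. The next result shows that it also controls the second, on the states that matter.

**Proposition 4.3 (From occupancies to gradients).** *Let $\kappa\in(0,1/8]$, $w=w_P(\kappa)$, $\alpha=\kappa^3/(10Aw^2)$ and $w'=w_P(\alpha^2/96)$. If $w$ and $w'$ are finite, then for all rewards,*
$$k(7\kappa)\le w\Big(1+\frac{128\,w'}{\alpha^3}\ln\frac{288}{\alpha^2}\Big).$$

Taking $\kappa=\varepsilon/(28H)$ proves that statement 2 of Theorem 4.1 implies statement 3. Statement 3 immediately implies statement 1.

### 4.3 Necessity of Low Occupancy Dimension

**Theorem 4.4 (A reduction bounds the dimension).** *For each $c\ge1$ there is a $c'$ with the following property. Let $P$ have $H,A\le N$. Suppose that for all $\varepsilon$ and $\ell$, some learner with an exact oracle is $\varepsilon$-accurate for tasks over $P$ at cost at most $(N\ell/\varepsilon)^c$. Then $w_P(\varepsilon)\le(N/\varepsilon)^{c'}$ for all $\varepsilon\in(0,1/2]$.*

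This completes Theorem 4.1. The dynamics are given, so the proof must find a hard task inside them. It identifies two obstructions:

- Policies can reach many disjoint regions.
- The choice of action at one step can move the next state distribution in many orthogonal directions.

Each obstruction yields a hard task. If both are absent, induction over the horizon gives a low-dimensional approximation of every $\mathcal D_h$.

### 4.4 The Gap between Projection and Composition

**Proposition 4.5 (Selection and mixing need exponentially many calls).** *For all large $n$ there is an MDP with $H=A=2$, at most $2n$ states per step apart from the nuisance feature, and the following properties.*

1. *COMPOSE is $1/4$-accurate with $O(n^4)$ calls, for all program classes.*
2. *Suppose a $1/4$-accurate learner outputs one returned program per step, or a state-independent mixture of such policies. Then it needs $2^{\Omega(n)}$ calls, even with an exact oracle and $\ell=O(n)$.*

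With actions $\pm1$, squared-loss projection of a real-valued teacher is a weighted agreement problem. The second statement therefore covers PROPEL with a black-box projection, whatever its unconstrained update. It also covers the randomized convexification proposed in [1].

## 5 Examples

**Low-Rank Dynamics.** Suppose that, at each step, the measures $P_h(\cdot\mid s,a)$ span at most $D$ dimensions. Then so do the state laws and the functions $P_hV$, so $k(0)\le D(D+1)$. COMPOSE makes $O(AH^3D^8/\varepsilon^2)$ calls.

The dynamics can also be learned first. Assume the normalized low-rank setting of [14], with known finite classes $\Phi,\Upsilon$ that contain the two factors of each kernel and whose pairs define kernels. With probability $1-\rho$, FLAMBE [14] returns a rank-$D$ model whose expected one-step total variation error is at most $\varepsilon'$ under every policy. It uses $\mathrm{poly}(D,A,H,1/\varepsilon',\log(|\Phi||\Upsilon|/\rho))$ episodes.

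**Corollary 5.1.** *In this setting, with known rewards, polynomially many episodes and $O(AH^3D^8/\varepsilon^2)$ calls of inverse-polynomial tolerance give a composite with return at least $J^*-\varepsilon$, with probability $1-\rho$.*

Indeed, take $\varepsilon'=\varepsilon/(4H)$. By coupling trajectories, the model predicts every return to within $\varepsilon/4$. Now run COMPOSE in the model with accuracy $\varepsilon/2$. The resulting composite does not use the learned features.

**Noisy Dynamics.** Suppose there are probability measures $\mu_h$, with $\mu_1$ the initial law, such that $P_h(\cdot\mid s,a)\le C\mu_{h+1}$ for all $s,a$. The transition operator from $L^2(\mu_h\times\text{counting})$ to $L^2(\mu_{h+1})$ has squared Hilbert–Schmidt norm at most $AC$. Reachable state-action densities have squared norm at most $C$. Keeping the leading singular directions gives $w_P(\varepsilon)\le\lceil AC^2/\varepsilon^2\rceil$.

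For example, let $s_{h+1}=F(s_h,a_h)+\mathcal N(0,\sigma^2I)$, where $F$ is any measurable map into $[0,1]^m$. Then $C\le(1+1/\sigma)^m$, so in fixed dimension the cost is polynomial in $1/\sigma$.

**A Noiseless System.** Let $s_1$ be uniform on $[0,1]$, and let $s_2=s_1+a_1$ with $a_1\in\{0,1\}$. Playing the $i$th binary digit of $s_1$, for $i=1,2,\dots$, gives infinitely many laws at mutual distance 1. Bounded sets in finite dimension are totally bounded, so $w_P(1/4)=\infty$. No polynomial reduction exists, although every law of $s_2$ is at most twice the uniform law on $[0,2]$. Good coverage alone is therefore insufficient.

## 6 Related Work

**Programmatic RL.** NDPS [2] and VIPER [3] distill a fixed neural policy. PROPEL [1] interleaves distillation with improvement and analyzes the result as approximate mirror descent. We keep its access to programs and drop its convexity assumptions. Unlike [1], we treat finite action sets and allow the output to compose programs.

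**Reductions to Supervised Learning.** Conservative policy iteration [4] and PSDP [5] obtain global guarantees from coverage and completeness. PSDP also competes with any policy in the class whose state distributions it is given, and our backward replacement argument comes from there. Brukhim, Hazan and Singh [6] aggregate policies nonlinearly, with a completeness error in their bound. Sherman, Koren and Mansour [7] assume variational gradient domination. These methods work from samples and are computationally efficient given their oracles, but their assumptions tie the class to the MDP. Rohatgi and Foster [15] ask which regression oracles are necessary for exploration.

**Agnostic Policy Learning.** The sample complexity of competing with an arbitrary class has been studied in low-rank MDPs [16] and under several forms of reset [17, 18]. That work measures access to the environment, whereas we measure access to the class. The covers in our proofs are an approximate form of coverability [19].

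**Omniprediction and Boosting.** The potential argument for FIT follows [9, 10], and its use for decision making follows [11, 12]. Hu et al. [20] extend omniprediction to group objectives and constraints. Alabi, Immorlica and Kalai [21] optimize Lipschitz functions of a constant number of group losses with a linear oracle. Alon et al. [8] show that richer aggregation can save oracle calls in boosting. Our lower bounds use the resisting-oracle method [22], and their use of orthogonal functions resembles statistical query bounds [23]. To our knowledge, the characterization by occupancy dimension is new.

## 7 Conclusion and Future Work

In the black-box model studied here, programmatic RL reduces to imitation at polynomial cost exactly when the occupancy dimension is polynomial. Composing synthesized programs attains this cost, while selecting or mixing them can require exponentially many calls.

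Our exponents are large, and the optimal ones are unknown. Other open directions are continuous actions, conditions under which the search over votes is tractable, and guarantees that use the syntax of a particular language.

## Appendix A: Theoretical Analysis

### A.1 Preliminaries and Notation

Besides Chernoff bounds, we use three standard facts.

- **Duality.** If an element of $L^1$ is at distance more than $\alpha$ from a finite-dimensional subspace, then some function bounded by 1 annihilates the subspace and has pairing more than $\alpha$ with that element. This applies to finite signed measures after choosing a dominating measure.
- **Nets.** For $\zeta\le1$, any subset of the unit ball of a $w$-dimensional normed space contains a $\zeta$-net of itself of size at most $(3/\zeta)^w$.
- **Gaussian concentration** [24]. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$. The expected maximum of $M$ such functions with mean zero is at most $L\sqrt{2\ln M}$.

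For $C\ge1$, call $\mu\in\mathcal D_h$ a *$(C,\zeta)$-cover* if $d(U)\le C\mu(U)+\zeta$ for all $d\in\mathcal D_h$ and all measurable $U$. Equivalently, $\|(d-C\mu)_+\|\le\zeta$ for all $d\in\mathcal D_h$.

**Lemma A.1 (A cover or disjoint regions).** *Let $n\ge1$ and $\zeta\in(0,1)$. If $\mathcal D_h$ has no $(8n/\zeta,\zeta)$-cover, then there are disjoint sets $U_1,\dots,U_n$ and laws $d_i\in\mathcal D_h$ with $d_i(U_i)\ge\zeta/2$.*

*Proof.* Choose any $d_1$ and put $U_1=\mathcal S$. For $t=2,\dots,2n$, the average of $d_1,\dots,d_{t-1}$ is not a cover. Hence there are $d_t$ and $U_t$ with
$$d_t(U_t)>\zeta,\qquad\sum_{i<t}d_i(U_t)\le 2n\cdot\frac{\zeta}{8n}=\frac\zeta4.$$
Remove from each $U_i$ all later sets. The total loss, measuring $U_i$ by $d_i$, is at most $n\zeta/2$. So at least $n$ of the $2n$ sets lose at most $\zeta/2$. ∎

**One-step control.** Fix $h<H$ and $\mu\in\mathcal D_h$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu\times\mathrm{unif})$ on state-action pairs. A bar denotes the average over actions. For bounded $g$ on $\mathcal S$, put
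$$Bg=P_hg-\overline{P_hg}.$$
For bounded $f(s,a)$, define the signed measure $Tf$ by
$$\int g\,d(Tf)=\langle f,Bg\rangle=\langle f-\bar f,P_hg\rangle.$$
Centering contracts $L^2$ norms. So $\|Bg\|_2\le1$ when $|g|\le1$, and $\|Tf\|\le1$ when $|f|\le1$.

For $|f|\le1$, the rule
$$\pi_f(a\mid s)=\frac1A\Big(1+\frac{f(s,a)-\bar f(s)}2\Big)$$
is a distribution on actions. Applied from $\mu$, it gives a law $d_f\in\mathcal D_{h+1}$ with
$$d_f=d_0+\tfrac12Tf,\qquad Tf=d_f-d_{-f}.\tag{2}$$

An *$\alpha$-system* of size $n$ is a sequence of pairs $(f_j,g_j)_{j\le n}$ with $|f_j|,|g_j|\le1$ and $\langle f_j,Bg_j\rangle\ge\alpha$. Given such a system, let $\lambda=\sqrt\alpha/2$. For $\xi\in\mathbb R^n$, define
$$f_\xi=\sin\Big(\frac\lambda{\sqrt n}\sum_j\xi_jf_j\Big),\qquad g_\xi=\sin\Big(\frac\lambda{\sqrt n}\sum_j\xi_jg_j\Big).$$
Both are bounded by 1 and odd in $\xi$. If the $f_j$ are orthogonal in $L^2$ of a probability measure, then $\xi\mapsto f_\xi$ is $(\lambda/\sqrt n)$-Lipschitz into that space. The same holds for the $g_j$.

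**Lemma A.2 (Random combinations).** *For standard Gaussian $\xi$, we have $\mathbb E\langle f_\xi,Bg_\xi\rangle\ge\alpha^2/8$.*

*Proof.* Let $X,Y$ be centered Gaussians of variance at most $\lambda^2$. By $|\sin x-x|\le|x|^3/6$ and Hölder's inequality,
$$|\mathbb E\sin X\sin Y-\mathbb EXY|\le\tfrac16\,\mathbb E\big(|X|^3|Y|+|X||Y|^3\big)\le\lambda^4.$$
The form $\langle f,Bg\rangle$ is the difference of two expectations of $f(s,a)g(s')$. Therefore
$$\mathbb E\langle f_\xi,Bg_\xi\rangle\ge\frac{\lambda^2}n\sum_j\langle f_j,Bg_j\rangle-2\lambda^4\ge\frac{\alpha^2}8.\qquad∎$$

### A.2 Guarantee for COMPOSE: Proof of Theorem 4.2

*Counting updates.* Consider the potential
$$\Psi=\sum_j\mathbb E_\nu\sum_a(W_j-F_j)(x,a)^2.$$
Since $\sum_j\max_a|W_j(x,a)|=k$ almost everywhere, initially $\Psi\le Ak^2$. An update changes $\Psi$ by $-2\eta|R_j(p)|+\eta^2\le-\eta^2$. So FIT makes at most $Ak^2/\eta^2=256AH^2k^4/\varepsilon^2$ updates.

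It makes $2k$ initial calls and two calls per update. An update is described by $j$, a sign, and either a program index or a vector in $\Theta$. This takes $O(k\log(A/\eta))$ bits. Summing over steps gives the stated cost.

*Implementing the calls.* Let $Z=\pm(W_j-F_j)$, and query the distribution
$$\omega(dx,a)=M^{-1}\big(Z(x,a)-\min_bZ(x,b)\big)\,\nu(dx).$$
The normalizer satisfies $M\le2A\sqrt\Psi\le2A^{3/2}k$. We have $\pm R_j(p)=M\omega(p)+\text{constant}$, so the assumed tolerance gives error at most $\eta$. If $M=0$, every program is a maximizer and any query will do.

*Matching every gradient.* At termination, $|R_j(\pi)|\le2\eta$ for all $\pi\in\Pi_h$, and $|R_j(\mathrm{vote}_\theta)|\le\eta$ for all $\theta\in\Theta$. Write $G_\theta=\sum_j\theta_jG_j$. The vote maximizes $\sum_j\theta_jF_j(x,\cdot)$ at each $x$, so
$$G_\theta(\mathrm{vote}_\theta)\ge G_\theta(\pi)-3\eta\|\theta\|_1\ge G_\theta(\pi)-6k\eta.$$

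Let $\nabla$ be any gradient at step $h$. Its approximant has norm at most 2, and hence has coordinates in $[-2,2]$. Rounding them toward zero gives $\theta\in\Theta$ with $\|\nabla-G_\theta\|\le\alpha+k\eta$. For every $\pi\in\Pi_h$,
$$\nabla(\mathrm{vote}_\theta)\ge\nabla(\pi)-2\alpha-8k\eta=\nabla(\pi)-\varepsilon/H.\tag{3}$$

*Backward replacement.* Start with a tuple attaining $J^*$. For $h=H,\dots,1$, replace its $h$th program by the vote that (3) provides for the current gradient. By (1), each replacement loses at most $\varepsilon/H$. Thus some tuple of votes has return at least $J^*-\varepsilon$, and COMPOSE returns the best tuple. ∎

### A.3 From Occupancies to Gradients: Proof of Proposition 4.3

Fix $h$.

*Approximating state laws.* Let $\mathcal E$ have dimension at most $w$ and approximate $\mathcal D_h$ to within $\kappa$. Take an Auerbach basis $(e_i)$ and put $\Lambda=2\sum_i|e_i|$, so that $\|\Lambda\|\le2w$. Each $d\in\mathcal D_h$ has an approximant $e\in\mathcal E$ of norm at most 2. This approximant satisfies $|e|\le\Lambda$.

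If $d(U)\ge2\kappa$, then $\Lambda(U)\ge\kappa$. There can be at most $2w/\kappa$ disjoint sets of this kind. Lemma A.1 with $n=\lfloor2w/\kappa\rfloor+1$ therefore gives a $(C,4\kappa)$-cover $\mu$, where $C=5w/\kappa^2$.

Let $L=2wC/\kappa$, so that $\alpha=\kappa/(AL)$. By the Hahn decomposition, there is a set $X$ on which $\Lambda\le L\mu$ and off which $\Lambda\ge L\mu$. Then $\mu(X^c)\le\kappa/C$, and hence
$$d(X^c)\le5\kappa\qquad\text{for all }d\in\mathcal D_h.\tag{4}$$

*Approximating continuation values.* Suppose $h<H$, and define $B$ and $T$ from $\mu$. Consider an $\alpha$-system of size $n$ whose $f_j$ are orthogonal in $L^2(\mu\times\mathrm{unif})$. We bound $n$.

Let $\zeta=\alpha^2/96$, and let $\mathcal E'$ have dimension at most $w'$ and approximate $\mathcal D_{h+1}$ to within $\zeta$. Functions bounded by 1 act on $\mathcal E'$ as functionals of norm at most 1. Choose among these functions a $\zeta$-net $\mathcal V$ for the dual norm, with $|\mathcal V|\le(3/\zeta)^{w'}$.

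By (2), each $Tf$ with $|f|\le1$ is within $2\zeta$ of an element of $\mathcal E'$, which has norm at most 2. So each $g$ with $|g|\le1$ has a representative $V\in\mathcal V$ such that
$$|\langle f,B(g-V)\rangle|\le2\zeta+4\zeta=\alpha^2/16\qquad\text{whenever }|f|\le1.$$
For fixed $V$, the function $\xi\mapsto\langle f_\xi,BV\rangle$ has mean zero and is $(\lambda/\sqrt n)$-Lipschitz. Lemma A.2 now gives
$$\frac{\alpha^2}{16}\le\mathbb E\max_{V\in\mathcal V}\langle f_\xi,BV\rangle\le\lambda\sqrt{\frac{2\ln|\mathcal V|}n}.$$
It follows that $n\le128\,\alpha^{-3}w'\ln(288/\alpha^2)$.

Take such a system of maximal size, possibly empty, and let $\mathcal F=\mathrm{span}\{f_j\}$. Every $BV$ with $|V|\le1$ is within $\alpha$ of $\mathcal F$ in $L^1(\mu\times\mathrm{unif})$, since otherwise duality would extend the system. For $h=H$, put $B=0$ and $\mathcal F=\{0\}$.

*Multiplying the approximations.* A gradient at step $h$ has the form
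$$(r_h-\bar r_h+BV)\,d(ds)\,du.$$
Here $d\in\mathcal D_h$, and $V$ is the value at the next step, averaged over its nuisance feature. The factor in parentheses is bounded by 1. Let $e\in\mathcal E$ approximate $d$, and let $b\in\mathcal F$ approximate $BV$. Compare the gradient with
$$\mathbf 1_X\,(r_h-\bar r_h+b)\,e(ds)\,du.$$
Restricting to $X$ costs at most $5\kappa$, by (4). Replacing $d$ by $e$ costs at most $\kappa$. Since $|e|\le L\mu$ on $X$, replacing $BV$ by $b$ costs at most $LA\alpha=\kappa$. The approximants span at most $w(n+1)$ dimensions. ∎

### A.4 Two Families of Hard Tasks

The following conventions apply here and in Section A.6.

Fix a step $h$, and name two of the actions $\pm1$. At step $h$, split $u$ into independent uniform variables: signs $y$ and $b$, a *part* $j\in[m]$, and a threshold $v\in[-1,1]$. The only reward is $\mathbf 1\{a=y\}$ at step $h$. Later classes contain one constant program.

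The class $\Pi_h$ consists of *decoys* and one *planted* program. The oracle is exact and breaks ties in a fixed order, with the planted program last. The *null run* is the learner's run when the planted program is omitted. A candidate for the planted program is *exposed* if it has strictly greater agreement than all decoys on some step-$h$ query of the null run. Planting a candidate that is not exposed leaves the run unchanged.

We draw a random task and show that, for every fixed value of its coins, the learner fails with probability more than $1/3$. By averaging, it then fails with probability more than $1/3$ on some fixed task.

**Lemma A.3 (Disjoint regions).** *Suppose $U_1,\dots,U_n$ are disjoint and $d_i(U_i)\ge\alpha>0$, with $d_i\in\mathcal D_h$. For an integer $q\ge1$, let*
$$m=\lceil2/\alpha\rceil,\qquad t=\big\lceil8m\big(qm\ln(nm+1)+3\big)\big\rceil.$$
*If $n\ge8qt$ and $2^\ell\ge(n+1)^m+1$, then no learner making at most $q$ calls is $\alpha/5$-accurate.*

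*Proof.* At steps before $h$, include the programs that reach $d_1,\dots,d_n$. The *cell* $(i,j)$ is the event that $s\in U_i$ and the part is $j$. For a set $I$ of cells, let $p_I$ output $y$ on those cells and $b$ elsewhere.

Independently mark one uniformly random cell in each region. The decoys are the programs $p_I$ in which $I$ consists of at most $m$ marked cells. Candidate $i$ is $p_{\{i\}\times[m]}$. Plant a uniformly random candidate.

*Returns.* The planted program gives $J^*\ge1/2+\alpha/2$. Given any state, with probability at least $1-1/m$ the observation is in no marked cell. All decoys then output $b$, which is independent of $y$. Every composite of decoys therefore has return at most $1/2+1/(2m)\le1/2+\alpha/4$.

*Exposure.* Fix a query $\omega$. Put
$$\Delta_{ij}=\omega(p_{\{(i,j)\}})-\omega(p_\emptyset),\qquad\Delta_i=\sum_j\Delta_{ij}.$$
Gains in agreement add over cells, so candidate $i$ gains $\Delta_i$. Call region $i$ *lucky* if its marked cell gains at least $\Delta_i/m$. Regions are lucky independently, each with probability at least $1/m$.

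Consider the $t$ regions with largest $\Delta_i$. Since $t\ge2m^2$, at least $m$ of them are lucky, except with probability $e^{-t/(8m)}$. The decoy formed from $m$ such marked cells gains at least the $t$th largest $\Delta_i$. In that case the query exposes at most $t$ candidates.

Across all markings, there are at most $(nm+1)^m$ possible answers at step $h$. Answers at other steps do not depend on the marking. With the coins fixed, at most $(nm+1)^{mq}$ step-$h$ queries can therefore arise in null runs. By a union bound, each of them exposes at most $t$ candidates, except with probability $e^{-3}$. The planted program is exposed with probability at most $e^{-3}+qt/n<1/4$. Otherwise the learner's error is at least $\alpha/4$. ∎

**Lemma A.4 (Orthogonal directions).** *Let $h\ge2$, $\alpha\in(0,1]$ and $\gamma=\alpha^2/32$. Let $\mu$ be a $(C,\gamma/4)$-cover of $\mathcal D_h$. Suppose that some $\mu^-\in\mathcal D_{h-1}$ has an $\alpha$-system of size $n$ whose $g_j$ are orthogonal in $L^2(\mu)$. For an integer $q\ge1$, let*
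$$m=\lceil(8C/\gamma)^2\rceil,\qquad\beta=\frac\gamma{32q},\qquad K=\big\lceil(8qm\beta^{-m})^2\big\rceil.$$
*If $n\ge20q^2\ln K$ and $2^\ell\ge K+1$, then no learner of cost at most $q$ is $\gamma/5$-accurate.*

*Proof.* Define
$$p_\xi(x)=y\cdot\mathrm{sgn}(g_\xi(s)-v).$$
Given $s$, its expected reward is $(1+g_\xi(s))/2$. Construct the classes as follows, using independent standard Gaussian vectors in $\mathbb R^n$.

- Before step $h-1$, use singleton classes that reach $\mu^-$.
- Draw $\xi^1,\dots,\xi^K$. Let $\Pi_{h-1}$ consist of programs implementing the rules $\pi_{f_{\xi^i}}$. Candidate $i$ is $p_{\xi^i}$.
- Draw $K$ decoys. Each has $m$ fresh vectors $\chi_1,\dots,\chi_m$ and runs $p_{\chi_j}$ on part $j$.

Call index $i$ *good* if $\int g_{\xi^i}\,dd_{f_{\xi^i}}\ge\gamma$. Plant a uniformly random good candidate, if there is one. Then $J^*\ge1/2+\gamma/2$.

*Many indices are good.* By (2), oddness and Lemma A.2, the integral above has mean at least $\alpha^2/16=2\gamma$. It is at most 1, so each index is good with probability at least $\gamma$. At least $\gamma K/2$ indices are good, except with probability $e^{-\gamma K/8}$.

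*Few candidates are exposed.* First fix a query $\omega$. Choose $\tau$ such that
$$\Pr_\xi[\omega(p_\xi)>\tau]\le\beta\le\Pr_\xi[\omega(p_\xi)\ge\tau].$$
With probability at least $\beta^m$, all vectors of a fresh decoy satisfy $\omega(p_{\chi_j})\ge\tau$. The $m$ cyclic shifts of these vectors define decoys whose average agreement is $\frac1m\sum_j\omega(p_{\chi_j})$. On this event, some shift has agreement at least $\tau$. All shifts have the same law, so a fresh decoy has agreement at least $\tau$ with probability at least $\beta^m/m$.

To handle adaptivity, fix a sequence of fewer than $q$ indices, each naming a member of $\Pi_{h-1}$ or a decoy. Use the named programs as the learner's successive answers at steps $h-1$ and $h$. Suppose this leads to a next query $\omega$ at step $h$. That query depends only on the named programs, and all other Gaussian vectors are independent of it.

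Conditionally, some decoy has agreement at least $\tau$, and at most $q+2\beta K$ candidates have agreement above $\tau$, except with probability
$$e^{-(K-q)\beta^m/m}+e^{-\beta K/3}\le2e^{-2q\sqrt K}.$$
There are at most $(2K)^q\le e^{q\sqrt K}$ sequences. So, except with probability $2e^{-q\sqrt K}$, the null run exposes at most
$$q(q+2\beta K)\le\gamma K/8$$
candidates.

*Composites of decoys have low return.* Fix a list of at most $q$ distinct decoy indices and a combiner $\Gamma$ of at most $q$ bits. We may assume that $\Gamma$ outputs only $\pm1$, since other actions earn nothing.

The listed decoys output $yz$, where $z$ is a sign vector independent of $y$. Given $z$, the expected reward is $(1+\phi(z))/2$, where
$$\phi(z)=\Gamma(+1\mid z)-\Gamma(+1\mid-z).$$
The function $\phi$ is odd and bounded by 1. Let $\psi_j(s)$ be the mean of $\phi(z)$ over $v$, given state $s$ and part $j$, and let $\psi=\frac1m\sum_j\psi_j$. If the composite reaches the law $d\in\mathcal D_h$, its return is $(1+\int\psi\,dd)/2$.

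The random functions $\psi_1,\dots,\psi_m$ are independent. Negating $v$ and all the Gaussian vectors negates $z$ almost surely, so $\mathbb E\psi_j(s)=0$. Hence
$$\mathbb E\|\psi\|_{L^1(\mu)}\le1/\sqrt m.$$

Changing one value $g_\chi(s)$ by $\Delta$ changes $z$ with probability at most $|\Delta|/2$ over $v$. It therefore changes $\psi_j(s)$ by at most $|\Delta|$. Each map $\chi\mapsto g_\chi$ is $n^{-1/2}$-Lipschitz into $L^2(\mu)$, and at most $qm$ vectors are involved. By Cauchy–Schwarz, $\|\psi\|_{L^1(\mu)}$ is a $\sqrt{q/(mn)}$-Lipschitz function of these vectors. Gaussian concentration gives
$$\Pr\big[\|\psi\|_{L^1(\mu)}>2/\sqrt m\big]\le e^{-n/(2q)}\le K^{-10q}.$$

There are at most $K^{2q}$ lists and $2^{q+1}$ combiners. Except with probability $2^{q+1}K^{-8q}$, all of them satisfy
$$\int\psi\,dd\le\frac{2C}{\sqrt m}+\frac\gamma4\le\frac\gamma2\qquad\text{for every }d\in\mathcal D_h.$$
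All these composites then have return at most $1/2+\gamma/4$.

*Conclusion.* The three exceptional probabilities sum to less than $1/100$. Outside these events, at most a quarter of the good candidates are exposed. The learner thus has error at least $\gamma/4$ with probability more than $0.7$. ∎

### A.5 Necessity: Proof of Theorem 4.4

Here $\mathrm{poly}(x)$ denotes a bound $x^{O(1)}$ whose exponent depends only on $c$.

*Step 1: every $\mathcal D_h$ has a small cover.* Let $\zeta\le1/2$. Apply Lemma A.3 with
$$\alpha=\zeta/2,\qquad\ell=\lceil2m\log_2(n+1)\rceil,\qquad q=\lceil(5N\ell/\alpha)^c\rceil.$$
Then $8qt\le\mathrm{poly}(N/\zeta)\,(\log_2(n+1))^{2c+1}$, so $n\ge8qt$ for some $n\le\mathrm{poly}(N/\zeta)$. The assumed learner rules out $n$ disjoint regions that are each reachable with probability $\zeta/2$. By Lemma A.1, $\mathcal D_h$ has a $(\mathrm{poly}(N/\zeta),\zeta)$-cover.

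*Step 2: one step adds few directions.* Fix $\varepsilon$ and $h\ge2$, and put $\zeta=\varepsilon/(3H)$. By Step 1, choose a $(C^-,\zeta)$-cover $\mu^-$ of $\mathcal D_{h-1}$, and define $T$ from it. Put $\alpha=\zeta/(AC^-)$ and $\gamma=\alpha^2/32$. By Step 1 again, choose a $(C,\gamma/4)$-cover $\mu$ of $\mathcal D_h$. The quantities $C^-$, $1/\gamma$ and $C$, and the $m$ of Lemma A.4, are all at most $\mathrm{poly}(N/\varepsilon)$.

In Lemma A.4, take $q=\lceil(5N\ell/\gamma)^c\rceil$. Then
$$\log_2(K+1)=O\big(m\log(qm/\gamma)\big)\le\mathrm{poly}(N/\varepsilon)\,\log_2(2\ell).$$
This is at most $\ell$ for some $\ell\le\mathrm{poly}(N/\varepsilon)$. So every $\alpha$-system for $\mu^-$ whose $g_j$ are orthogonal in $L^2(\mu)$ has size less than $20q^2\ln K\le\mathrm{poly}(N/\varepsilon)$.

Take such a system of maximal size, possibly empty, and let $\mathcal G_h$ be the span of the measures $g_j\mu$. Every $Tf$ with $|f|\le1$ is within $\alpha$ of $\mathcal G_h$. Otherwise, duality would give $|g|\le1$ with $\int gg_j\,d\mu=0$ for all $j$ and $\int g\,d(Tf)>\alpha$, which would extend the system.

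*Step 3: induction over the horizon.* Let $\bar P$ push a measure forward from step $h-1$ under uniformly random actions. It is a linear contraction.

Any $d\in\mathcal D_h$ arises from some $d^-\in\mathcal D_{h-1}$ and a Markov rule $\pi$. Write $d^-=d'+d''$, where both terms are nonnegative, $d'\le C^-\mu^-$ and $\|d''\|\le\zeta$. Put
$$f(s,a)=\frac1{C^-}\frac{dd'}{d\mu^-}(s)\Big(\pi(a\mid s)-\frac1A\Big).$$
Then $|f|\le1$ and $\bar f=0$. The measure $AC^-Tf$ is exactly the contribution of $d'$ to $d-\bar Pd^-$, so
$$\|d-\bar Pd^--AC^-Tf\|\le2\zeta.$$
By Step 2, $AC^-Tf$ is within $\zeta$ of $\mathcal G_h$.

Let $\mathcal E_1$ be the span of the initial law, and let $\mathcal E_h=\bar P\mathcal E_{h-1}+\mathcal G_h$. By induction, $\mathcal D_h$ lies within $3\zeta(h-1)\le\varepsilon$ of $\mathcal E_h$. Its dimension is at most $1+\sum_{h'}\dim\mathcal G_{h'}\le\mathrm{poly}(N/\varepsilon)$. ∎

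### A.6 Separation: Proof of Proposition 4.5

Let $s_1$ be uniform on $[n]$, and let $s_2=(s_1,a_1)$ with $a_1\in\{\pm1\}$. Use the conventions of Section A.4 with $h=2$ and $m=8$. The gradients at each step span at most $2n$ dimensions, so Theorem 4.2 gives the first statement.

Let $M=\lfloor e^{n/256}\rfloor$. By Hoeffding's inequality and a union bound, there are $c_1,\dots,c_M\in\{\pm1\}^n$ with $c_i\cdot c_l\le n/8$ for $i\ne l$. Put $\Pi_1=\{c_1,\dots,c_M\}$. Candidate $i$ at step 2 is $p_i=y\,a_1\,c_i(s_1)$, so that
$$J(c_l,p_i)=\tfrac12\big(1+c_l\cdot c_i/n\big).$$
Plant a uniformly random candidate. Then $J^*=1$.

For each ordered tuple $(i_1,\dots,i_8)$ of distinct indices, include a decoy that runs $p_{i_j}$ on part $j$. This gives $\ell=O(n)$. After any $c_l$, a decoy has return at most $5/8$. The same bound holds for every state-independent mixture of such pairs.

For any eight candidates, the cyclic shifts of their tuple give decoys with the same average agreement as those candidates. Hence a query exposes at most seven candidates. A learner making $q$ calls succeeds with probability at most $7q/M$, so $1/4$-accuracy requires $q\ge2M/21$. ∎
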